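# Core Boundedness for Existential Rules: Rewritability and Subexponential Materialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study core boundedness of finite sets of constant-free existential rules: does the chase reach a universal result within a number of rounds that is independent of the instance? For the oblivious and semi-oblivious chases, boundedness is known to amount to FO-rewritability plus termination. We obtain a characterization beyond these two variants. A ruleset is core-bounded if and only if it is FO-rewritable and, on every instance with $n$ facts, some breadth-first chase that never deletes facts reaches a universal result of size $2^{n^{o(1)}}$. This includes the breadth-first restricted chase with the best order of triggers. For an FO-rewritable ruleset, the worst-case size of the smallest such result is either polynomial or at least $2^{n^{\varepsilon}}$ for some $\varepsilon>0$. The conclusion cannot be strengthened to boundedness of the restricted chase itself, even when all its breadth-first derivations have polynomial length.

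## 1 Introduction

In ontology-based query answering, a conjunctive query is evaluated against an instance and a set of existential rules. One can materialize the consequences of the rules with the *chase*, or compile the rules into a first-order (FO) rewriting of the query. Neither method always terminates. Both succeed when the ruleset is *bounded*, that is, when a fixed number of chase rounds suffices on all instances.

For datalog, boundedness coincides with FO-rewritability [Ajtai and Gurevich, 1994]. Bourhis et al. [2019] proved that the oblivious and semi-oblivious chases are bounded exactly when they terminate on all instances and the ruleset is FO-rewritable. They asked whether this extends to the restricted and core chases. Their proof bounds the depth of nulls through the critical instance. That instance is already a model, so it says nothing about these stronger variants.

For the core chase, the question is the FUS/FES conjecture of Ostropolski-Nalewaja et al. [2022]. They proved it for *local* rulesets, in which every chase fact comes from boundedly many input facts. These include the FO-rewritable rulesets that are guarded, or single-head over binary predicates, but not all sticky rulesets.

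Our starting point is that semi-oblivious termination on all instances implies polynomial size [Marnette, 2009]. We show that a far weaker size condition, on a far larger family of chases, still forces a uniform bound. Let $\mathsf{ST}$ (*subexponential termination*) be the class of rulesets for which, on each instance with $n$ facts, some breadth-first chase without deletions becomes universal while holding at most $2^{n^{o(1)}}$ facts. Our main result, Theorem 10, is that for finite constant-free rulesets

$$\mathsf{BN}^{\mathsf{core}}=\mathsf{FO\text{-}R}\cap\mathsf{ST},$$

where $\mathsf{BN}^{\mathsf{core}}$ and $\mathsf{FO\text{-}R}$ are the core-bounded and the FO-rewritable rulesets. The right-hand side assumes neither locality nor a separate bound on the number of rounds, and the chase need not reach a fixpoint. The same result holds for any materialization inside the semi-oblivious chase that respects the automorphisms of the instance.

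The proof uses the *width* of a fact, which counts the input terms from which its terms are built. We first show that facts of unavoidably large width force exponentially large materializations. We then show that FO-rewritability and core termination turn a bound on width into a bound on the number of rounds. The second result contains the theorem on local rulesets.

Finally, we answer the question of Bourhis et al. negatively for the breadth-first restricted chase. We give an FO-rewritable ruleset whose breadth-first restricted derivations all have polynomial length, yet use unboundedly many rounds. So our conclusion has to be core boundedness. We make no claim about the FUS/FES conjecture without a size condition.

*Routine proofs and the analysis of the last example are in the appendix.*

## 2 Preliminary Definitions

We fix a finite set $\mathcal P$ of predicates. A *ruleset* $\Sigma$ is a finite set of rules $B\to\exists\bar z\,H$, where the body $B$ and the head $H$ are nonempty sets of atoms without constants. The *frontier* of a rule consists of the variables common to $B$ and $H$. Throughout, $w\ge2$ bounds all arities, and the number of atoms and of variables of each rule.

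An *instance* $I$ is a finite set of facts, and $|I|$ is their number. All its terms are treated as constants, even those produced by an earlier chase. A *homomorphism* from $A$ to $A'$ is any map $h$ on terms with $h(A)\subseteq A'$. It is an *$I$-homomorphism* if it fixes $\mathsf{terms}(I)$. An *endomorphism* of $A$ is a homomorphism from $A$ to $A$.

A *trigger* of $A$ is a rule with a homomorphism $\pi$ from its body to $A$. It is *satisfied* in $A'$ if the frontier part of $\pi$ extends to a homomorphism from the head to $A'$. *Firing* it adds the head, with fresh nulls for $\bar z$. A *model* is a possibly infinite set of facts that satisfies all its triggers.

A conjunctive query (CQ) may contain *parameters*, which are terms that its matches must fix. An instance *entails* a CQ if every model containing the instance satisfies it.

We write $\mathsf{ch}^i(I)$ for the result of $i$ breadth-first rounds of the semi-oblivious chase, and $\mathsf{ch}(I)$ for their union. An *application* is a pair $\alpha=(\sigma,\mu)$, where $\mu$ is the frontier part of a trigger of $\mathsf{ch}(I)$ with rule $\sigma$. Its *parents* are the terms in the range of $\mu$. It *creates* a null $z_\alpha$ for each existential variable $z$, and $\mathsf{out}(\alpha)$ is the instantiated head. With this naming, $F\subseteq I$ implies $\mathsf{ch}^i(F)\subseteq\mathsf{ch}^i(I)$. The *rank* of a term, fact or application is the first round in which it appears or is performed.

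A set $N$ of applications is *closed* if it contains the creator of every null that is a parent of one of its members. We then call $I\cup\mathsf{out}(N)$ a *stage* of $I$. Each $\mathsf{ch}^i(I)$ is a stage. The following facts are standard.

**Lemma 1.**

*(a) Every homomorphism from a stage of $I$ to a model extends to $\mathsf{ch}(I)$. Hence a finite stage entails every CQ that has its parameters in that stage and holds in $\mathsf{ch}(I)$.*

*(b) If $F\subseteq I$, every $F$-endomorphism of $\mathsf{ch}(F)$ extends to an $I$-endomorphism of $\mathsf{ch}(I)$.*

*(c) For $J=\mathsf{ch}^i(I)$, there are $J$-homomorphisms $g:\mathsf{ch}(I)\to\mathsf{ch}(J)$ and $g':\mathsf{ch}(J)\to\mathsf{ch}(I)$ that map $\mathsf{ch}^{i+j}(I)$ and $\mathsf{ch}^j(J)$ into each other for all $j$. Moreover, $g'$ sends each null $z_{(\sigma,\mu)}$ created in $\mathsf{ch}(J)$ to $z_{(\sigma,g'\mu)}$.*

*(d) If there is an $I$-homomorphism $\mathsf{ch}^{k+1}(I)\to\mathsf{ch}^k(I)$, then there is one from $\mathsf{ch}(I)$ to $\mathsf{ch}^k(I)$.*

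FO-rewritability is equivalent to the bounded derivation depth property [Gottlob et al., 2014]. That is, $\Sigma\in\mathsf{FO\text{-}R}$ if and only if for every $m$ there is $d(m)\ge1$ with the following property: for every instance $J$, each CQ with at most $m$ atoms and parameters in $J$ that holds in $\mathsf{ch}(J)$ holds in $\mathsf{ch}^{d(m)}(J)$. We use two consequences for CQs with at most $m$ atoms.

- **(R1)** If the CQ has its parameters in $\mathsf{ch}^i(I)$ and holds in $\mathsf{ch}(I)$, it holds in $\mathsf{ch}^{i+d(m)}(I)$. This follows from Lemma 1(c).
- **(R2)** If an instance entails the CQ, so does a subset of at most $s(m)=m\,w^{d(m)}$ facts. Indeed, a fact of rank $j$ is derived from at most $w^j$ input facts.

### 2.1 Termination, Cost and Boundedness

**Definition 1.** The *core rank* $\mathsf{cr}(I)$ is the least $k$ for which there is an $I$-homomorphism $\mathsf{ch}(I)\to\mathsf{ch}^k(I)$, and is $\infty$ if there is none. We write $\Sigma\in\mathsf{CT}^{\mathsf{core}}$ if $\mathsf{cr}(I)$ is finite for all $I$, and $\Sigma\in\mathsf{BN}^{\mathsf{core}}$ if it is bounded independently of $I$.

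These are termination and boundedness for the core chase of Deutsch et al. [2008]. A core-bounded ruleset is FO-rewritable, since its bound can serve as $d(m)$ for every $m$.

**Definition 2.** A *run* on $I$ is a sequence of instances $I=I_0\subseteq I_1\subseteq\cdots$ such that $I_{j+1}$ is obtained by firing some triggers of $I_j$, and satisfies all triggers of $I_j$.

The breadth-first oblivious, semi-oblivious and restricted chases all produce runs, whatever the order of triggers within a round. See Delivorias et al. [2021] for these variants.

**Lemma 2.** *Let $(I_j)$ and $(K_j)$ be runs on $I$ and $K$. Every homomorphism $h:I\to K$ has an extension $h^*$ with $h^*(I_j)\subseteq K_j$ for all $j$.*

*Proof.* Each trigger fired on $I_j$ is mapped to a trigger of $K_j$, which is satisfied in $K_{j+1}$. Map its new nulls to the witnesses. ∎

Thus every run first becomes *universal*, meaning homomorphically equivalent to $\mathsf{ch}(I)$ over $I$, at round $\mathsf{cr}(I)$.

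**Definition 3.** Let $\mathsf{cost}(I)$ be the minimum of $|I_{\mathsf{cr}(I)}|$ over all runs on $I$, or $\infty$ if $\mathsf{cr}(I)=\infty$. Let $\mathsf{cost}(n)$ be its maximum over $|I|\le n$. We write $\Sigma\in\mathsf{ST}$ if, for every $\varepsilon>0$, we have $\mathsf{cost}(n)\le2^{n^\varepsilon}$ for all large $n$.

**Example 1.** Consider the rules
$$r(x,y,u)\wedge a(v)\to\exists z\ r(y,z,v),\qquad r(x,y,u)\wedge a(v)\to r(y,y,v).$$
On $\{r(c,c,c),a(c_1),\dots,a(c_n)\}$, the semi-oblivious chase is infinite and contains a null built from all the $c_i$. Hence neither the theorem of Bourhis et al. nor the theorem on local rulesets applies. Yet on any instance, the restricted chase that prefers the second rule stops after one round, so the ruleset is in $\mathsf{ST}$.

## 3 Upper Bounding the Chase Width

This section bounds the width of facts in terms of the size of materializations. It does not use FO-rewritability.

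**Definition 4.** The *base* of a term $a$ of $I$ is $\{a\}$. The base of a null is the union of the bases of the parents of its creator. The base of a fact is the union of the bases of its terms. The *width* of a term or fact is the size of its base.

We let $\mathsf{wd}(I)$ be the least $\ell$ such that each fact of $\mathsf{ch}(I)$ is sent, by some $I$-endomorphism of $\mathsf{ch}(I)$, to a fact of width at most $\ell$. The endomorphism may depend on the fact.

We use the *blow-up* $I\times[N]$. It has $N$ copies $(a,1),\dots,(a,N)$ of each term $a$, and all facts whose projection belongs to $I$. Its size is at most $|I|N^w$. Permuting the copies of each term independently gives an automorphism. Counting orbits under these automorphisms is an idea familiar from the support arguments of Blass et al. [1999].

### 3.1 The Breadth-First Case

An arbitrary run need not respect automorphisms. We therefore construct a run that embeds in every other one, by taking in each round a core relative to the previous round. This adapts the cores and blocks of Fagin et al. [2005].

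Let $\hat\Sigma$ contain, for each rule of $\Sigma$, all rules with the same body and a nonempty subset of its head. Every run of $\Sigma$ is a run of $\hat\Sigma$. By Lemma 2, the two rulesets have the same core ranks, and one is FO-rewritable if and only if the other is. The cost for $\hat\Sigma$ is at most the cost for $\Sigma$. In this subsection we assume that $\Sigma=\hat\Sigma$.

A *lean run* $(P_j)$ on $I$ is built as follows. Let $P_0=I$. Given $P_j$, fire all its triggers to obtain $P'$. Let $P_{j+1}$ be an image of $P'$ with fewest facts under a $P_j$-endomorphism. Then $P_{j+1}$ satisfies all triggers of $P_j$. By minimality,

> (L) every $P_j$-endomorphism of $P_{j+1}$ permutes $\mathsf{terms}(P_{j+1})$.

Link two new nulls of $P_{j+1}$ if they occur in a common fact, and call the connected components *blocks*. The *parents* of a new null are the terms of $P_j$ that occur in a fact with some null of its block.

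The facts that meet a block form part of the output of one trigger. They are therefore the whole output of a rule of $\hat\Sigma$ whose frontier is mapped onto those parents. Likewise, each new fact without new nulls is the output of a rule of $\hat\Sigma$. So $(P_j)$ is a run.

Define bases and widths in $P_j$ from these parents. Mapping each block to the nulls of the corresponding application, round by round, gives an $I$-homomorphism $P_j\to\mathsf{ch}^j(I)$ that preserves bases.

**Lemma 3.** *Let $(P_j)$ be a lean run on $I$ and $(K_j)$ a run on $K$. Let $\iota:I\to K$ and $p:K\to I$ be homomorphisms with $p\iota=\mathrm{id}$. Then $\iota^*$ is injective. If $(K_j)$ is also lean, then $\iota(\mathsf{base}(v))\subseteq\mathsf{base}(\iota^*(v))$ for every term $v$.*

*Proof.* The map $e=p^*\iota^*$ fixes $\mathsf{terms}(P_0)$ and sends each $P_j$ into itself. Suppose that it permutes $\mathsf{terms}(P_j)$. A positive power of $e$ then fixes these terms, so by (L) that power permutes $\mathsf{terms}(P_{j+1})$, and so does $e$. By induction, $e$ permutes every $\mathsf{terms}(P_j)$. Thus $\iota^*$ is injective.

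If $v$ is new in $P_{j+1}$, then $\iota^*(v)$ is new in $K_{j+1}$, since otherwise $e(v)\in\mathsf{terms}(P_j)$. So when $(K_j)$ is lean, $\iota^*$ maps blocks into blocks and parents to parents. The inclusion follows by induction on $j$. ∎

**Theorem 4.** *Assume $\Sigma=\hat\Sigma$, and let $\ell\ge1$ be an integer. If $\mathsf{wd}(I)>w\ell$, then*
$$\mathsf{cost}\big(|I|\,(2w\ell)^w\big)\ \ge\ 2^\ell/w .$$

*Proof.* We may assume that $k=\mathsf{cr}(I)$ is finite. Let $(P_j)$ be a lean run on $I$. The composition $\mathsf{ch}(I)\to\mathsf{ch}^k(I)\to P_k\to\mathsf{ch}(I)$ is an $I$-endomorphism whose last map preserves bases. So $P_k$ has a fact of width greater than $w\ell$, and hence a term of width greater than $\ell$.

Let $N=2w\ell$ and $K=I\times[N]$, and let $(Q_j)$ be a lean run on $K$. Apply Lemma 3 to the map $a\mapsto(a,1)$ and the projection. It shows that $Q_k$ has a term of width greater than $\ell$. Take one from the earliest possible round. It is a null with at most $w$ parents, each of width at most $\ell$. Its base $B$ therefore satisfies $\ell<|B|\le N/2$.

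Let $\theta$ be an automorphism of $K$ that permutes copies. By Lemma 3 applied to $\theta$ and $\theta^{-1}$, the map $\theta^*$ permutes $\mathsf{terms}(Q_k)$, and $\theta(\mathsf{base}(v))\subseteq\mathsf{base}(\theta^*(v))$ for all $v$. Summing cardinalities over $v$ shows that all these inclusions are equalities. Hence every $\theta(B)$ is the base of a term of $Q_k$.

If $B$ contains $b_a$ copies of $a$, the number of sets $\theta(B)$ is
$$\prod_a\binom{N}{b_a}\ \ge\ \prod_a2^{b_a}\ >\ 2^\ell ,$$
because $b_a\le N/2$. Thus $|Q_k|\ge2^\ell/w$.

By Lemma 3 applied to the identity, $Q_k$ injects into round $k$ of every run on $K$. Finally, $\mathsf{cr}(K)\ge k$. Indeed, a $K$-homomorphism $\mathsf{ch}(K)\to\mathsf{ch}^j(K)$, composed with the extensions of $a\mapsto(a,1)$ and of the projection, gives an $I$-homomorphism $\mathsf{ch}(I)\to\mathsf{ch}^j(I)$. So $\mathsf{cost}(K)\ge|Q_k|$. ∎

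### 3.2 The Symmetric Case

Here $\Sigma$ is arbitrary. A homomorphism $h:I\to K$ acts on the chase by $z_{(\sigma,\mu)}\mapsto z_{(\sigma,h\mu)}$. Under this action, $\mathsf{base}(h(f))=h(\mathsf{base}(f))$.

**Definition 5.** A *symmetric materialization* of $I$ is a finite set $M\subseteq\mathsf{ch}(I)$ that is preserved by all automorphisms of $I$ and admits an $I$-homomorphism $\mathsf{ch}(I)\to M$. Let $\mathsf{scost}(I)$ be the least size of such a set, or $\infty$ if there is none. Let $\mathsf{scost}(n)$ be its maximum over $|I|\le n$.

This covers strategies that are not breadth-first. One example is a terminating chase that alternates datalog saturation with firing all unsatisfied applications in parallel.

**Theorem 5.** *If $\mathsf{wd}(I)>\ell$, then $\mathsf{scost}(2^w|I|)\ge2^\ell$.*

*Proof.* Let $M$ be a symmetric materialization of $K=I\times[2]$, and let $p$ be the projection. The composition $\mathsf{ch}(I)\to\mathsf{ch}(K)\to M\to\mathsf{ch}(I)$, which starts with $a\mapsto(a,1)$ and ends with $p$, is an $I$-endomorphism. So for some $f\in M$, the set $A=p(\mathsf{base}(f))$ has more than $\ell$ elements.

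For each $A'\subseteq A$, swap the two copies of every term of $A'$. This sends $f$ to a fact of $M$. These $2^{|A|}$ facts are distinct, because the nested null names in $f$ display a copy of each $a\in A$ at some fixed position. ∎

## 4 The Effect of First-Order Rewritability

In this section $\Sigma\in\mathsf{FO\text{-}R}$. We first show that a fact of small width comes from a small instance, whatever its rank.

**Lemma 6.** *There is a polynomial $q$ such that every fact $f\in\mathsf{ch}(I)$ of width at most $\ell$ belongs to $\mathsf{ch}(F)$ for some $F\subseteq I$ with $|F|\le q(\ell)$.*

*Proof.* Let $A=\mathsf{base}(f)$ and $s=s(w)$. Classify the subsets of $I$ with at most $s$ facts up to bijective renaming of their terms outside $A$. Let $F$ be the union of one representative of each class. Then
$$|F|\le q(\ell):=s\,\big(|\mathcal P|(\ell+sw)^w+1\big)^s .$$

Let $N$ be the least closed set containing the creators of the nulls of $f$. Every term of $I$ that occurs in $\mathsf{out}(N)$ belongs to $A$.

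Consider a closed set $N'\subseteq N$ and a CQ $Q$ that holds in $\mathsf{ch}(I)$, has at most $w$ atoms, and has its parameters in $A\cup\mathsf{terms}(\mathsf{out}(N'))$. We claim that $F\cup\mathsf{out}(N')$ entails $Q$. By Lemma 1(a) and (R2), $Q$ is entailed by $I'\cup\mathsf{out}(N')$ for some $I'\subseteq I$ with $|I'|\le s$. The renaming of $I'$ to its representative fixes $A$, so it extends by the identity to $\mathsf{out}(N')$. This proves the claim.

By induction on rank, every $(\sigma,\mu)\in N$ is an application of $\mathsf{ch}(F)$. To see this, apply the claim to the body of $\sigma$ instantiated by $\mu$, with $N'$ the members of $N$ of smaller rank. Finally, the claim with $Q=f$ and $N'=N$ gives $f\in\mathsf{ch}(F)$. ∎

It follows that a bound on width need only be checked on small instances.

**Lemma 7.** *Let $\ell\ge1$. If $\mathsf{wd}(F)\le\ell$ whenever $|F|\le q(w\ell)$, then $\mathsf{wd}(I)\le\ell$ for all $I$.*

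*Proof.* We show by induction on $j$, for all $I$ at once, that each $f\in\mathsf{ch}^j(I)$ can be sent to a fact of width at most $\ell$.

It suffices to send $f$ to a fact of width at most $w\ell$. By Lemma 6, that fact lies in some $\mathsf{ch}(F)$ with $F\subseteq I$ and $|F|\le q(w\ell)$. The hypothesis and Lemma 1(b) then reduce its width to at most $\ell$.

For $j=0$, the width of $f$ is already at most $w$. For $j>0$, let $J=\mathsf{ch}^1(I)$ and take $g,g'$ from Lemma 1(c). As $g(f)\in\mathsf{ch}^{j-1}(J)$, some $J$-endomorphism $e$ sends $g(f)$ to a fact of width at most $\ell$ over $J$. Each term of $J$ has width at most $w$ over $I$. By the description of $g'$, the fact $g'eg(f)$ has width at most $w\ell$ over $I$. ∎

Next we show that a small query about a null depends only on the recent ancestry of that null. A *step* leads from an application to the creator of one of its parents. Let $W_s(v)$ be the set of applications reachable from the creator of $v$ in fewer than $s$ steps. Since $|W_s(v)|\le w^s$, the set $\mathsf{out}(W_s(v))$ has at most $w^{s+1}$ facts and at most $w^{s+1}$ terms.

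**Lemma 8.** *Let $J=\mathsf{ch}^i(I)$, and let $v$ be a null of $\mathsf{ch}(I)$ outside $J$. Let $\varphi(y)$ be a CQ with at most $m$ atoms and parameters in $J$. If $\varphi(v)$ holds in $\mathsf{ch}(I)$, then $J\cup\mathsf{out}(W_{s(m)}(v))$ entails $\varphi(v)$.*

*Proof.* Call a finite set $N$ of applications *sufficient* if $J\cup\mathsf{out}(N)$ entails $\varphi(v)$. By Lemma 1(a), the least closed set containing the creator of $v$ is sufficient.

Choose a sufficient $N$ whose multiset of ranks is minimal in the multiset order. In this well-founded order, a multiset decreases when an element is removed or is replaced by finitely many smaller ones. No proper subset of $N$ is sufficient. So all members of $N$ have rank greater than $i$, and $|N|\le s(m)$ by (R2).

Suppose that some $\alpha\in N$ creates neither $v$ nor a parent of a member of $N$. The nulls created by $\alpha$ then occur in none of $J$, $\varphi(v)$ and $\mathsf{out}(N\setminus\{\alpha\})$. Let $N_\alpha$ be the least closed set containing the creators of the null parents of $\alpha$. Its members have smaller rank than $\alpha$. By Lemma 1(a), $I\cup\mathsf{out}(N_\alpha)$ entails $\mathsf{out}(\alpha)$, with the nulls created by $\alpha$ read as existential variables.

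Put $N'=(N\setminus\{\alpha\})\cup N_\alpha$. Every model containing $J\cup\mathsf{out}(N')$ admits a homomorphism from $J\cup\mathsf{out}(N)$ that moves only the nulls created by $\alpha$. It therefore satisfies $\varphi(v)$. So $N'$ is sufficient, which contradicts minimality.

Thus each member of $N$ creates either $v$ or a parent of a member of higher rank. Following this relation upwards reaches the creator of $v$ in fewer than $|N|$ steps. Hence $N\subseteq W_{s(m)}(v)$. ∎

## 5 Boundedness: Linking Width and Rank

We can now pass from width to core rank. Extending endomorphisms from small subinstances, as in Step 1 below, is an idea of Ostropolski-Nalewaja et al. [2022]. Treating a level of the chase as a new instance follows Bourhis et al. [2019].

**Theorem 9.** *We have $\Sigma\in\mathsf{BN}^{\mathsf{core}}$ if and only if $\Sigma\in\mathsf{FO\text{-}R}\cap\mathsf{CT}^{\mathsf{core}}$ and $\mathsf{wd}(I)$ is bounded independently of $I$.*

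*Proof.* If all core ranks are at most $k$, then $\mathsf{wd}(I)\le w^{k+1}$, and the other two conditions are clear. Conversely, assume the three conditions, with $\mathsf{wd}(I)\le\ell$ for all $I$.

*Step 1: lowering one fact.* Up to isomorphism, there are finitely many instances with at most $q(\ell)$ facts. Let $k$ bound their core ranks. By Lemmas 6 and 1(b), for every instance $J$, each fact of $\mathsf{ch}(J)$ is sent into $\mathsf{ch}^k(J)$ by some $J$-endomorphism. The same then holds for each term. Put $m=w^{k+1}$.

*Step 2: settling one term.* Let $J=\mathsf{ch}^i(I)$. Call a term $v$ of $\mathsf{ch}(I)$ *settled over $J$* if one of the following holds:

- $v\in\mathsf{terms}(J)$;
- some CQ $\varphi(y)$, with at most $m$ atoms and parameters in $J$, holds in $\mathsf{ch}(I)$ of $v$ but of no term of $J$.

Every $J$-endomorphism of $\mathsf{ch}(I)$ preserves this property. We claim that every term $v$ can be sent to a settled term by such an endomorphism.

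We may assume that none of them sends $v$ into $\mathsf{terms}(J)$. Take $g,g'$ from Lemma 1(c). By Step 1, some $J$-endomorphism $e$ of $\mathsf{ch}(J)$ sends $g(v)$ to a term $t$ of rank at most $k$. By our assumption, $t\notin\mathsf{terms}(J)$.

Let $N$ be the least closed set of applications of $\mathsf{ch}(J)$ that contains the creator of $t$. Then $|N|\le w^k$. Read $\mathsf{out}(N)$ as a CQ $\varphi(y)$: the term $t$ becomes $y$, the other created nulls are quantified, and the terms of $J$ are parameters. This CQ has at most $m$ atoms, and it holds of $g'eg(v)$ in $\mathsf{ch}(I)$.

Suppose that it held of some $c\in\mathsf{terms}(J)$. By Lemma 1(a), the match would extend to a $J$-homomorphism $h:\mathsf{ch}(J)\to\mathsf{ch}(I)$ with $h(t)=c$. Then $heg(v)=c$, contrary to our assumption. So $g'eg(v)$ is settled.

*Step 3: settling all terms over many levels.* Put
$$s=s(m),\qquad R=w^{s+1}+1,\qquad D=d(w^{s+1}),\qquad k^*=RD+d(1).$$
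These numbers do not depend on $I$. Let $J_i=\mathsf{ch}^{iD}(I)$.

Start from the identity on $\mathsf{ch}(I)$. For $i=1,\dots,R$ in this order, go through the finitely many terms of $\mathsf{ch}^{k^*+1}(I)$. For each term, compose with a $J_i$-endomorphism that settles its current image over $J_i$. All later maps also fix $J_i$, so settled images stay settled. We obtain an $I$-endomorphism $e^*$ that sends every term of $\mathsf{ch}^{k^*+1}(I)$ to a term settled over all of $J_1,\dots,J_R$.

*Step 4: a term settled over all these levels belongs to $J_R$.* Suppose that $v$ is such a term and $v\notin\mathsf{terms}(J_R)$. For each $i$, let $\varphi_i$ be a CQ witnessing that $v$ is settled over $J_i$.

The set $X=\mathsf{out}(W_s(v))$ has fewer than $R$ terms. So for some $i\in\{1,\dots,R\}$, no term of $X$ has rank in the interval $\big((i-1)D,\ iD\big]$. Read $X$ as a CQ whose parameters are its terms in $J_{i-1}$. It holds in $\mathsf{ch}(I)$, hence in $J_i$ by (R1).

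By the choice of $i$, none of the variables of this CQ is a term of $J_i$. Its match therefore combines with the identity on $J_i$ to give a homomorphism
$$h:J_i\cup X\to J_i .$$
By Lemma 8, $J_i\cup X$ entails $\varphi_i(v)$. So the model $\mathsf{ch}(I)$ satisfies $\varphi_i(h(v))$. But $h(v)$ is a term of $J_i$, which contradicts the choice of $\varphi_i$.

Consequently, all facts in $e^*(\mathsf{ch}^{k^*+1}(I))$ have their terms in $J_R$. By (R1), their rank is at most $k^*$. Lemma 1(d) gives $\mathsf{cr}(I)\le k^*$. ∎

Combining this with Section 3 gives our main result.

**Theorem 10.** *Let $\Sigma$ be FO-rewritable.*

1. *If $\Sigma\in\mathsf{BN}^{\mathsf{core}}$, then $\mathsf{cost}(n)$ and $\mathsf{scost}(n)$ are bounded by a polynomial.*
2. *Otherwise, there is $\varepsilon>0$ such that both are at least $2^{n^\varepsilon}$, possibly infinite, for all large $n$.*

*In particular, $\mathsf{BN}^{\mathsf{core}}=\mathsf{FO\text{-}R}\cap\mathsf{ST}$.*

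*Proof.* If $k$ bounds the core ranks, then $\mathsf{ch}^k(I)$ has polynomial size. It is both a universal round of a run and a symmetric materialization. This proves (1).

For (2), if $\Sigma\notin\mathsf{CT}^{\mathsf{core}}$, both functions are eventually infinite. Otherwise, $\mathsf{wd}$ is unbounded by Theorem 9. By Lemma 7, for every $\ell\ge1$ there is an instance $I$ with $|I|\le q(w^2\ell)$ and $\mathsf{wd}(I)>w\ell$. Theorem 5 gives
$$\mathsf{scost}\big(2^wq(w^2\ell)\big)\ge2^\ell .$$
The same reasoning applies to $\hat\Sigma$, with its own polynomial $\hat q$. Its cost is at most that of $\Sigma$, so Theorem 4 gives
$$\mathsf{cost}\big((2w\ell)^w\,\hat q(w^2\ell)\big)\ge2^\ell/w .$$
Both arguments are polynomial in $\ell$, and both functions are nondecreasing. This proves (2).

The final equality follows because $\mathsf{BN}^{\mathsf{core}}\subseteq\mathsf{FO\text{-}R}$. ∎

FO-rewritability cannot be dropped: the datalog rule for transitivity has polynomial cost and is unbounded.

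## 6 Consequences and Limits

A terminating breadth-first restricted derivation of length $L$ on $I$ yields a run with at most $|I|+wL$ facts. Theorem 10 therefore gives the following.

**Corollary 11.** *Suppose that $\Sigma$ is FO-rewritable, and that every instance with $n$ facts admits some terminating breadth-first restricted derivation of length $2^{n^{o(1)}}$. Then $\Sigma$ is core-bounded.*

When the rules themselves bound the width, no size condition is needed. A rule is *frontier-guarded* if one body atom contains its whole frontier [Baget et al., 2011].

**Corollary 12.** *A ruleset that is local or frontier-guarded is core-bounded if and only if it belongs to $\mathsf{FO\text{-}R}\cap\mathsf{CT}^{\mathsf{core}}$.*

*Proof.* Locality bounds the width of all chase facts. With frontier-guarded rules, the base of a derived fact is contained in the base of the fact matched by the guard. By induction, all widths are at most $w$. Apply Theorem 9. ∎

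The local case is the theorem of Ostropolski-Nalewaja et al. [2022].

For the semi-oblivious chase, Bourhis et al. conclude that the chase itself stops after boundedly many rounds. Corollary 11 concludes that the chase is universal after boundedly many rounds. This difference is unavoidable.

**Proposition 13.** *There is an FO-rewritable ruleset whose breadth-first restricted derivations all terminate with polynomial length, but for which the number of rounds of such derivations is unbounded.*

## 7 Outline and Perspectives

We have shown that core boundedness is the conjunction of FO-rewritability and subexponential termination of some breadth-first chase without deletions. Hence an FO-rewritable, core-terminating ruleset that is not core-bounded must have facts of unavoidably large width, and must force materializations of size $2^{n^\varepsilon}$.

Our cost measures do not cover chases that delete redundant facts along the way. We leave open whether FO-rewritability and the existence of polynomial-size universal models already imply core boundedness. By Theorem 9, it would suffice to bound the width under these assumptions.

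## References

- M. Ajtai and Y. Gurevich. Datalog vs first-order logic. *J. Comput. Syst. Sci.* 49(3), 1994.
- J.-F. Baget, M. Leclère, M.-L. Mugnier and E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175, 2011.
- A. Blass, Y. Gurevich and S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100, 1999.
- P. Bourhis, M. Leclère, M.-L. Mugnier, S. Tison, F. Ulliana and L. Gallois. Oblivious and semi-oblivious boundedness for existential rules. *IJCAI*, 2019. Full version: arXiv:2006.08467.
- S. Delivorias, M. Leclère, M.-L. Mugnier and F. Ulliana. Characterizing boundedness in chase variants. *Theory Pract. Log. Program.* 21(1), 2021.
- A. Deutsch, A. Nash and J. Remmel. The chase revisited. *PODS*, 2008.
- R. Fagin, P. G. Kolaitis and L. Popa. Data exchange: Getting to the core. *ACM Trans. Database Syst.* 30(1), 2005.
- G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick and M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213, 2014.
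- B. Marnette. Generalized schema-mappings: From termination to tractability. *PODS*, 2009.
- P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral and S. Rudolph. A journey to the frontiers of query rewritability. *PODS*, 2022. arXiv:2012.11269.

## Appendix

**Proof of Lemma 1.**

(a) Let $h$ map the stage $I\cup\mathsf{out}(N)$ to a model $M$. We extend $h$ by induction on the rank of applications. The outputs of members of $N$ are already mapped. If $\alpha\notin N$, its created nulls do not occur in the stage, because $N$ is closed. A trigger for $\alpha$ in the preceding round is mapped to a trigger of $M$, and we send the created nulls to its witnesses. For the second statement, take $h$ to be the inclusion of the stage in a model.

(b) The set $I\cup\mathsf{ch}(F)$ is a stage of $I$. The given endomorphism and the identity on $I$ together map it to the model $\mathsf{ch}(I)$. Apply (a).

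(c) Both maps are the identity on $J$. For applications of rank greater than $i$, put $g(z_{(\sigma,\mu)})=z_{(\sigma,g\mu)}$. For all applications of $\mathsf{ch}(J)$, put $g'(z_{(\sigma,\mu)})=z_{(\sigma,g'\mu)}$. Homomorphisms send triggers to triggers, so the required inclusions follow by induction on $j$.

(d) Some positive power $e$ of the given homomorphism is idempotent. Its image $U$ contains $I$ and lies in $\mathsf{ch}^k(I)$. Every trigger of $U$ is satisfied in $\mathsf{ch}^{k+1}(I)$, and hence in $U$ by applying $e$. So $U$ is a model, and (a) applies. ∎

**Proof of Proposition 13.** Use predicates $t,u$ of arity 3, $r$ of arity 2 and $o$ of arity 1, with the following rules.

1. $t(l,x,y)\to\exists l'\ r(l,l')$
2. $t(l,x,y)\to u(l,x,y)$
3. $r(l,l')\wedge u(l,x,y)\wedge u(l,y,z)\to t(l',x,y)\wedge t(l',x,z)$
4. $r(l,l')\wedge u(l,x,x)\to r(l',l')$
5. $p(x_1,\dots,x_a)\to o(x_1)\wedge\dots\wedge o(x_a)$, for each $p\in\{t,u,r\}$ of arity $a$
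6. $o(x)\wedge o(y)\wedge o(z)\to r(x,y)\wedge t(x,y,z)$

*Rewritability.* By rules 5, 6 and 2, all facts over $\mathsf{terms}(I)$ are present after three rounds. They form a model. So the ruleset is core-bounded, and hence FO-rewritable.

*Behaviour of a derivation.* Consider a breadth-first restricted derivation $(I_j)$. In round $j+1$, it examines the triggers of $I_j$ in some order and fires those that are not yet satisfied.

Call a null created by rule 1 the *child* of the frontier term. Each term has at most one child. A term of $I$ can obtain its child only in round 1 or 2, because of rule 6. For a directed graph $H$, let
$$\Phi(H)=\{(x,y),(x,z)\ :\ (x,y),(y,z)\in H\}.$$

Let $v$ be created in round $j$ as the child of $l$, and put $H_v=\{(x,y):u(l,x,y)\in I_j\}$. In $I_j$, the null $v$ occurs only in $r(l,v)$. The facts containing $v$ that are added in round $j+1$ are exactly:

- $o(v)$;
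- $t(v,x,y)$ for $(x,y)\in\Phi(H_v)$;
- $r(v,v)$, if $H_v$ has a loop.

After round $j+2$, the fact $r(v,v)$ is present in any case, by rule 6. So $v$ can obtain a child $v'$ only in round $j+2$, and only if $H_v$ is loop-free and $\Phi(H_v)\neq\emptyset$. Under these two conditions it does obtain one, provided rule 1 is examined first in each round. By rule 2, we then have $H_{v'}=\Phi(H_v)$.

*Termination.* Let $\nu=|\mathsf{terms}(I)|$, and consider the chain of descendants $v_1,v_2,\dots$ of a term of $I$. Since $v_1$ is created by round 2, the graph $H_{v_1}$ has its vertices in $\mathsf{terms}(I)$.

If $H$ has a cycle of length $c\ge2$, then $\Phi(H)$ has a cycle of length $c-1$. If $H$ is acyclic and nonempty, then $\Phi(H)$ is acyclic and its longest path is shorter. Indeed, a walk of length $h\ge1$ in $\Phi(H)$ yields a walk of length at least $h+1$ in $H$.

So the chain reaches a graph that is empty or has a loop within $\nu$ nulls, and it stops there. The derivation creates at most $\nu^2$ nulls, and hence $O(\nu^6)$ facts. Each firing adds a fact, so the derivation has polynomial length.

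*Unboundedness.* Take $I=\{t(l,a_i,a_{i+1}):0\le i<h\}$, and examine rule 1 first in each round. Then $H_{v_1}$ is a path with $h$ edges. Each $H_{v_i}$ with $i\le h$ is acyclic and contains the path $a_0,\dots,a_{h-i+1}$. Thus $v_1,\dots,v_h$ are all created, the last one in round $2h-1$. ∎
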